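# Adaptive Gradient Boosted Trees and Their Limiting Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the limiting distribution of boosted regression trees whose splits and leaf values are both fitted to the current residuals. We treat Boulevard and ordinary stochastic gradient boosting, in any fixed dimension and at any fixed subsampling rate, including the full sample. The trees nearly minimize the cost-complexity criterion on binned covariates. No honesty, structure-value isolation or non-adaptivity is assumed. Outside a set of test points of vanishing measure, the standardized error converges to a symmetric law that does not depend on how the upper splits are chosen. For undersmoothed Boulevard this law is never normal. Its quantiles can be simulated, and they give asymptotically exact confidence intervals.

## 1 Introduction

This paper studies the sampling distribution of gradient boosted trees (GBT: Friedman, 2001, 2002) when the trees are allowed to look at the responses. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of
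$$X\sim\mu,\qquad Y=f(X)+\epsilon,$$
under the following conditions.

- **(M1)** The density $\mu$ on $[0,1]^d$ is continuous and positive.
- **(M2)** $f$ is Lipschitz.
- **(M3)** $\epsilon$ is independent of $X$ and sub-Gaussian, with mean $0$ and variance $\sigma^2>0$.

Mentch and Hooker (2016) and Wager and Athey (2018) proved central limit theorems for random forests with vanishing subsampling rates. Zhou and Hooker (2022) proved one for boosting, using an averaged update that they named *Boulevard*. They assumed *structure-value isolation*, meaning that all tree structures are independent of the responses, and *non-adaptivity*, meaning that the structures have the same distribution at every iteration. Boulevard is then a kernel ridge regression. The behavior of the adaptive algorithm was left open.

The later inference theory for Boulevard (Fang, Tan and Hooker, 2025; Fang et al., 2026) keeps both assumptions, the second after a burn-in. Dombry and Duchamps (2026) allow response-dependent splits. They obtain a Gaussian limit for softmax trees of fixed depth, centered at the population boosting path rather than at $f$. A single least-squares split is known to have a non-normal limit (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007). We know of no limit law for boosted trees of growing size whose structures and values are fitted to the same responses.

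We obtain such a law for both updates in the following algorithm.

**Algorithm 1 (Adaptive Boulevard and GBT).** Fix $\theta\in(0,1]$, and either $\lambda\in(0,1)$ or $T>0$.

- Set $\hat f_0=0$.
- For $b=1,\dots,B$, draw a fresh subsample $w_b$, keeping each observation independently with probability $\theta$.
- Grow a tree $t_b$ on the residuals $Y_i-\hat f_{b-1}(X_i)$, $i\in w_b$. Its leaf values are the means of these same residuals, and $0$ in an empty leaf.
- Update by
$$\hat f_b=\frac{b-1}{b}\hat f_{b-1}+\frac{\lambda}{b}t_b\quad\text{(Boulevard)},\qquad \hat f_b=\hat f_{b-1}+\frac TB t_b\quad\text{(GBT)}.\tag{1}$$
- Return $\hat f=\hat f_B/c_B$. Here $c_0=0$, and $c_b$ follows (1) with $1-c_{b-1}$ in place of $t_b$.

The constant $c_B$ undoes the shrinkage. It tends to $c_\infty=\lambda/(1+\lambda)$ for Boulevard and to $c_\infty=1-e^{-T}$ for GBT.

Our trees nearly minimize squared error plus a penalty per leaf. They may be grown greedily, provided the last levels are searched exactly. In simplified form, the results are these.

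1. **Limiting distribution.** For both updates and at most points $x$, the standardized error of $\hat f(x)$ converges to a symmetric law defined by a Gaussian lattice problem (Theorem 4.2). This includes the minimax rate $n^{-1/(d+2)}$.
2. **Non-normality.** For undersmoothed Boulevard the limit is not normal, whatever the dimension, learning rate, subsampling rate and penalty (Theorem 5.1). Already for $d=1$, the kernel standard error does not restore normality (Theorem 5.2).
3. **Inference.** Quantiles of the limit give asymptotically exact Boulevard intervals without sample splitting (Theorem 5.3).

The proof does not track the splits. Forcing a tree to respect a coarse grid barely changes its penalized score. This says little about the fitted values of one tree. For boosting, however, the feedback through the residuals turns a small change in score into a small change in predictions. The ensemble is therefore close to a collection of independent local problems.

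Two known ideas enter. Reading boosting as a subgradient method on the residuals follows Freund, Grigas and Mazumder (2017); see also Bach (2015). Comparing a large box with its sub-boxes is the classical route to thermodynamic and homogenization limits (Ruelle, 1969; Dal Maso and Modica, 1986).

Section 2 describes the trees, and Section 3 treats convergence of the boosting path. Section 4 gives the limiting distribution. Section 5 covers non-normality and intervals. All proofs are in the appendix.

## 2 Adaptivity

### 2.1 Nearly Optimal Trees

As in histogram implementations of boosting, splits are restricted to a grid. Divide each axis into $m=m_n$ equal intervals, and identify the $N=m^d$ resulting *bins* with the sites of $\{1,\dots,m\}^d$. Write $k=n/N$.

A *tree structure* $q$ is a partition of a lattice box obtained by recursive axis-parallel splits. A *tree* $t$ is a structure with a value on each leaf, and $|t|=|q|$ is its number of leaves. Depth and leaf diameter are unrestricted. For fixed $\gamma>0$, the cost-complexity criterion (Breiman et al., 1984; Chen and Guestrin, 2016) at step $b$ is
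$$\mathcal R_b(t)=\sum_{i\in w_b}\big(Y_i-\hat f_{b-1}(X_i)-t(X_i)\big)^2+\gamma|t|.$$

**Definition 2.1.** Let $\Gamma_b=\mathcal R_b(t_b)-\min_t\mathcal R_b(t)$. The trees are *nearly optimal* if $\max_{b\le B}\mathbb E\Gamma_b=o(N)$.

Exact minimizers can be found by dynamic programming (Donoho, 1997; Chatterjee and Goswami, 2021). The next lemma shows that much less is needed. For a structure $\mathcal C$, let $\partial\mathcal C$ be the set of sites whose predecessor along some axis lies in a different cell of $\mathcal C$.

**Lemma 2.1.** *The common refinement of two tree structures $\mathcal C$ and $q$ is a tree structure beginning with the splits of $\mathcal C$. It has at most $|q|+|\partial\mathcal C|$ leaves.*

**Algorithm 2 (Greedy trees with an exact finish).** Let $R_n\le m$ tend to infinity, arbitrarily slowly.

- Split by CART, or by any other rule, keeping at least $R_n$ bins along every side of each child. Continue until all sides are shorter than $2R_n$.
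- Minimize $\mathcal R_b$ exactly within each resulting cell.

Applying Lemma 2.1 to an optimal tree gives $\Gamma_b\le\gamma dN/R_n$, so these trees are nearly optimal. Given the bin totals, the exact finish takes $O(NR_n^{d+1})$ operations. For slowly growing $R_n$, this is less than one pass over the data.

### 2.2 Trees as Subgradients

After standardization, fitting a tree to bin means becomes the following problem. Put
$$g=\frac{\gamma}{\theta\sigma^2},\qquad \tau^2=\frac{1-\theta}{\theta},\qquad M=\sqrt{2dg}.$$
On a lattice box $\Lambda$ with $L$ sites, let $S_q$ be the matrix that averages over the leaves of $q$. For $z\in\mathbb R^\Lambda$ define
$$V(z)=\min_t\{\|z-t\|^2+g|t|\},$$
$$\phi(z)=\frac{\|z\|^2-V(z)}2=\max_t\Big\{\langle z,t\rangle-\frac{\|t\|^2+g|t|}2\Big\}=\max_q\frac{\|S_qz\|^2-g|q|}2.$$
The partition into single sites shows that $0\le V\le gL$. The function $\phi$ is convex. If a tree $t$ has *gap* $\Gamma=\|z-t\|^2+g|t|-V(z)$ at $z$, the maximum over $t$ gives
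$$\phi(z')\ge\phi(z)+\langle t,z'-z\rangle-\Gamma/2\qquad\text{for all }z'.\tag{2}$$

Subsampling will act as extra Gaussian noise. With $\zeta$ standard normal in $\mathbb R^\Lambda$, set
$$\psi(r)=\mathbb E\,\phi(r+\tau\zeta).$$

**Lemma 2.2.** *If $q$ is optimal for $z$, then $\|z-S_qz\|_\infty\le M$. Every subgradient $p\in\partial\psi(r)$ has the form $p=\mathbb E[S_qz]$, where $z=r+\tau\zeta$ and $q$ is a random structure that is optimal for $z$. In particular $\|r-p\|_\infty\le M$.*

## 3 Convergence

We now define the map that takes the place of kernel ridge regression. Given an input $y\in\mathbb R^\Lambda$, define a residual vector $r$ as follows.

- For Boulevard, $r$ minimizes $\frac12\|y-r\|^2+\lambda\psi(r)$. Equivalently, $y-r\in\lambda\,\partial\psi(r)$.
- For GBT, $r=r(T)$, where $\dot r(s)\in-\partial\psi(r(s))$ for almost every $s$ and $r(0)=y$.

For a finite convex $\psi$, this flow has a unique Lipschitz solution, and $\int_0^T\|\dot r\|^2=\psi(y)-\psi(r(T))$ (Brezis, 1973, Chapter III). In both cases put
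$$G(y)=(y-r)/c_\infty.$$
Throughout, constants $C$ do not depend on $n$, on $B$, or on the size of any lattice box.

**Lemma 3.1.**

1. *$G$ is odd and $C$-Lipschitz. It satisfies $G(y+a\mathbf 1)=G(y)+a\mathbf 1$ and $\|G(y)-y\|_\infty\le M$.*
2. *Let $G'$ be defined from a convex function $\psi'$ with $0\le\psi-\psi'\le\Delta$. Then $\|G(y)-G'(y)\|^2\le C\Delta$, where $C$ depends only on $\lambda$ or $T$.*

We will also divide $\Lambda$ into a grid of blocks and allow only trees whose leaves stay inside blocks. In this *block problem*, $V$, $\phi$ and $\psi$ are sums over blocks, and $G$ acts on each block separately.

The next theorem is a stochastic subgradient estimate of a standard kind. What matters here is that it holds per site and tolerates inexact trees.

**Theorem 3.1.** *Consider the lattice problem or a block problem, and let $(\mathcal F_b)$ be a filtration. Let $y$ be $\mathcal F_0$-measurable and square integrable. Let $\zeta_b$ be $\mathcal F_b$-measurable, standard normal and independent of $\mathcal F_{b-1}$. Build $F_b$ by (1) from $F_0=0$ and $\mathcal F_b$-measurable trees $u_b$. Suppose each $u_b$ has expected gap at most $\eta L$ at*
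$$z_b=y+\tau\zeta_b-F_{b-1}.$$
*Then, provided $B\ge T$ in the case of GBT,*
$$\frac1L\mathbb E\Big\|\frac{F_B}{c_B}-G(y)\Big\|^2\le C\Big(\eta+\frac{1+\mathbb E\|y\|^2/L}{B}\Big).$$

The distribution of the tree structures is not required to stabilize.

## 4 Limiting Distribution

### 4.1 Building Larger Boxes

Take a lattice cube of side $R$ with center $v_0$, a slope $\beta\in\mathbb R^d$, and independent standard normal variables $\xi_v$. Set
$$y_v=\beta\cdot(v-v_0)+\xi_v.\tag{3}$$
Let $\nu^R_{\beta,g}$ be the law of the error $G(y)_v-\beta\cdot(v-v_0)$ at a uniformly chosen site $v$. The known quantities $d$, $\theta$ and $\lambda$ or $T$ are suppressed from the notation.

**Theorem 4.1.** *Let $d_W$ denote the quadratic Wasserstein distance. There is a symmetric law $\nu_{\beta,g}$ such that*
$$d_W^2(\nu^R_{\beta,g},\nu_{\beta,g})\le Cg/R\qquad\text{for all }R,$$
*with $C$ independent of $\beta$ and $g$. The map $(\beta,g)\mapsto\nu_{\beta,g}$ is $d_W$-continuous.*

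By Theorems 3.1 and 4.1, this law can be simulated to any accuracy by boosting on the input (3).

### 4.2 Random Design

We return to Algorithm 1 and impose the following rates.

- **(R1)** $k/\log n\to\infty$, and $\sqrt k/m\to\kappa\in[0,\infty)$.
- **(R2)** $B=B_n\to\infty$, at any speed.

The case $\kappa=0$ is undersmoothing, as in Zhou and Hooker (2022). When $\kappa>0$, the error has the minimax order $n^{-1/(d+2)}$ for Lipschitz functions.

Let $\bar f(x)$ be the Lebesgue average of $f$ over the bin containing $x$, and define
$$s_n(x)=\frac{\sigma}{\sqrt{k\mu(x)}},\qquad Z_n(x)=\frac{\hat f(x)-\bar f(x)}{s_n(x)},\qquad\beta(x)=\frac{\kappa\sqrt{\mu(x)}}{\sigma}\nabla f(x).$$
The gradient exists almost everywhere by (M2).

**Theorem 4.2 (Limiting Distribution for Adaptive Boosting).** *Assume (M1)–(M3), (R1), (R2) and nearly optimal trees. For both Boulevard and GBT,*
$$\int_{[0,1]^d}d_W^2\big(\operatorname{Law}(Z_n(x)),\,\nu_{\beta(x),g}\big)\,dx\longrightarrow0.\tag{4}$$
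*Moreover, if $h(x,z)$ is bounded, measurable and uniformly Lipschitz in $z$, then*
$$\int h(x,Z_n(x))\,\mu(x)\,dx\xrightarrow{P}\iint h(x,z)\,\nu_{\beta(x),g}(dz)\,\mu(x)\,dx.\tag{5}$$
*If $\kappa=0$, then $\bar f(x)$ may be replaced by $f(x)$, and the limit $\nu_{0,g}$ depends on neither $f$ nor $\mu$.*

By (4), convergence in distribution and of second moments is uniform outside a set of test points whose measure tends to zero. By (5), the same law describes the errors of a single fitted model across test points. Since the limit is symmetric, there is no asymptotic bias for $\bar f(x)$ even when $\kappa>0$.

The exceptional set cannot be removed under these hypotheses. Take $\theta=1$ and alter every tree to isolate the bin of a given point $x_0$. This adds at most $2d\gamma$ to each gap and makes $\hat f(x_0)$ a bin mean. That mean is asymptotically normal, whereas the next section shows that Boulevard's $\nu_{0,g}$ is not.

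## 5 Non-normality and Confidence Intervals

### 5.1 Failure of Asymptotic Normality

Selection among finitely many models is known to destroy normality (Leeb and Pötscher, 2005). One might hope that averaging arbitrarily many subsampled trees restores it. At a fixed subsampling rate it does not.

**Theorem 5.1.** *Let $Z$ be standard normal.*

1. *For both updates and all $t>0$, $\nu_{\beta,g}\{|z|\ge t\}\ge P(|Z|\ge t+M)$.*
2. *For Boulevard, the variance of $\nu_{0,g}$ is strictly less than $1$.*
3. *For both updates, the variance of $\nu_{0,g}$ is at most $C(1+g)e^{-\theta g/(2d+2)}$, with $C$ independent of $g$.*

*Consequently $\nu_{0,g}$ is never normal for Boulevard, and it is not normal for GBT when $g$ is large.*

On this scale the bin mean has variance $1$. A large penalty therefore reduces the variance exponentially, while the far tails keep the exponent of the bin mean. Suppose a normal interval for Boulevard used the exact limiting standard deviation. By parts 1 and 2, the ratio of its limiting miscoverage to the nominal level $\alpha$ would tend to infinity as $\alpha\to0$.

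Existing Boulevard intervals use a random standard error instead. Let $k_n$ be the weight vector with which a tree averages the sample at $x$, averaged over the $B$ fitted trees. Let $K_n$ be the matrix whose rows are these vectors at the sample points. Put
$$r_n^\top=k_n^\top[\lambda^{-1}I+K_n]^{-1},\qquad T_n(x)=\frac{\hat f(x)-f(x)}{\sigma\|r_n\|(1+\lambda)/\lambda}.$$
This is the empirical form of the statistic that Zhou and Hooker (2022) showed to be asymptotically standard normal under their two assumptions.

**Theorem 5.2.** *In Theorem 4.2, take Boulevard with $d=1$, $\theta=1$, $\kappa=0$ and exactly optimal trees. For every $x\in(0,1)$,*
$$\liminf_{t\to\infty}\ \liminf_{n\to\infty}\frac{P(|T_n(x)|>t)}{P(|Z|>t)}\ \ge\ 1+\sum_{\ell\ge2}\ell\,P(\chi^2_{\ell-1}<g).$$
*Also, $k\|r_n\|^2$ does not converge in probability to a constant.*

For Mallows' penalty $\gamma=2\sigma^2$, the right side exceeds $9$.

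### 5.2 Confidence Intervals

Let $\hat\sigma^2$ be consistent, for example the pooled within-bin variance, and put $\hat g=\gamma/(\theta\hat\sigma^2)$. Let $\hat\beta(X)-\beta(X)\to0$ in probability at an independent test point $X$. When $\kappa=0$ we simply take $\hat\beta=0$.

Let $\hat a(x)$ be the $1-\alpha$ quantile of $|z|$ under $\nu_{\hat\beta(x),\hat g}$. Let $n(x)$ be the number of observations in the bin of $x$, and set
$$I_n(x)=\hat f(x)\pm\hat a(x)\,\hat\sigma/\sqrt{n(x)}.$$

**Theorem 5.3.** *For Boulevard, $\nu_{\beta,g}$ has no atoms. Under the conditions of Theorem 4.2, for every $\alpha\in(0,1)$,*
$$\int\big|P\big(\bar f(x)\in I_n(x)\big)-(1-\alpha)\big|\,dx\to0,\qquad \mu\{x:\bar f(x)\in I_n(x)\}\xrightarrow{P}1-\alpha.$$
*If $\kappa=0$, both statements hold with $f$ in place of $\bar f$.*

Coverage outside a small set of test points is the kind of guarantee used by Hall and Horowitz (2013).

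## 6 Discussion

Structure-value isolation and non-adaptivity are not needed for boosted trees to have a limiting distribution, or for Boulevard to support inference. They cannot both be dropped from the normal limit. Dependence between successive trees helps our analysis: Lemma 3.1(2) uses the residual feedback, and our proof does not apply to a single tree or to bagging.

The results have limits. The dimension is fixed, and the bins must contain a growing number of observations. We do not cover trees that are greedy all the way to the leaves, since their gap need not be $o(N)$. For GBT we proved non-normality only for large penalties, and we did not exclude atoms. Finally, we have no closed form for $\nu_{\beta,g}$, and we have not studied the finite-sample accuracy of the intervals.

## A Proofs

### A.1 Proof of Lemma 2.1

The restriction of a tree structure to a sub-box is again a tree structure: discard the splits that miss the current cell. So we may make the splits of $\mathcal C$ first, and then those of $q$ inside each cell.

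Each new leaf is $A\cap Q$ with $A\in q$ and $Q\in\mathcal C$, and it is identified by its coordinatewise smallest site $v$. Either $v$ is the smallest site of $A$, or its predecessor along some axis lies in $A\setminus Q$. In the second case $v\in\partial\mathcal C$. ∎

### A.2 Proof of Lemma 2.2

A site $v$ can be isolated within its leaf by at most $2d$ further splits. Give it the value $z_v$ and keep all other values. The squared error falls by $(z-S_qz)_v^2$, so optimality gives $(z-S_qz)_v^2\le2dg$.

Since $\phi$ is a maximum of finitely many convex quadratics, $\partial\phi(z)$ is the convex hull of the vectors $S_qz$ with $q$ optimal. This proves the representation for $\tau=0$. For $\tau>0$, $\phi$ is almost surely differentiable at $r+\tau\zeta$, and we differentiate under the expectation. ∎

### A.3 Proof of Lemma 3.1

Take $p\in\partial\psi(r)$ and $p'\in\partial\psi'(r')$. Adding the two subgradient inequalities gives
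$$\langle p-p',r-r'\rangle\ge(\psi-\psi')(r)-(\psi-\psi')(r')\ge-\Delta.$$
For Boulevard with a common input, $r-r'=-\lambda(p-p')$, so $\|r-r'\|^2\le\lambda\Delta$. For GBT, $\frac d{ds}\|r-r'\|^2\le2\Delta$. This proves part 2.

With $\psi'=\psi$ and two inputs $y,y'$, the same inequality gives $\|r-r'\|\le\|y-y'\|$. Hence $G$ is Lipschitz. It is odd because $\psi$ is even.

Since $V(z+a\mathbf 1)=V(z)$, we have $\partial\psi(r+a\mathbf 1)=\partial\psi(r)+a\mathbf 1$. Adding $a\mathbf 1$ to $y$ therefore adds $(1-c_\infty)a\mathbf 1$ to $r$.

Finally write $\bar e=r-p$, so that $\|\bar e\|_\infty\le M$. For Boulevard, $y-r=\lambda p$ gives
$$(1+\lambda)r=y+\lambda\bar e,\qquad G(y)=y-\bar e.\tag{6}$$
For GBT, $\dot r=-r+\bar e(s)$ gives $G(y)=y-c_\infty^{-1}\int_0^Te^{s-T}\bar e(s)\,ds$. In both cases $\|G(y)-y\|_\infty\le M$. ∎

### A.4 Proof of Theorem 3.1

Write $r_b=y-F_b$ and $e_b=z_b-u_b$. Since $V\le gL$, we have $\mathbb E\|e_b\|^2\le(g+\eta)L$. Put $K_0=\mathbb E\|y\|^2+(1+\eta)L$.

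Let $r$ and $p\in\partial\psi(r)$ be $\mathcal F_0$-measurable and square integrable. Apply (2) with $z=z_b$ and $z'=r+\tau\zeta_b$. As $\zeta_b$ is independent of $\mathcal F_{b-1}$,
$$\mathbb E\psi(r)\ge\mathbb E\psi(r_{b-1})+\mathbb E\langle u_b,r-r_{b-1}\rangle-\eta L/2.$$
Combining this with $\psi(r_{b-1})\ge\psi(r)+\langle p,r_{b-1}-r\rangle$ yields
$$\mathbb E\langle u_b-p,\ r-r_{b-1}\rangle\le\eta L/2.\tag{7}$$

*Boulevard.* Let $y-r=\lambda p$ be the fixed point, and put $D_b=r-r_b$. Then
$$bD_b=(b-1)D_{b-1}+\lambda(u_b-p),\qquad u_b-p=-D_{b-1}+\tau\zeta_b-e_b+(r-p).$$
Hence $\mathbb E\|u_b-p\|^2\le2\mathbb E\|D_{b-1}\|^2+C(1+\eta)L$. Let $U_b=b^2\mathbb E\|D_b\|^2$. Then $U_1\le CK_0$, and (7) gives, for $b\ge2$,
$$U_b\le\Big(1+\frac2{(b-1)^2}\Big)U_{b-1}+b\eta L+C(1+\eta)L.$$
The product of the factors in parentheses converges. Therefore $\mathbb E\|D_B\|^2\le C(\eta L+K_0/B)$.

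*GBT.* Put $\delta=T/B$ and $p(s)=-\dot r(s)$. The recursion $r_b=(1-\delta)r_{b-1}+\delta(e_b-\tau\zeta_b)$ and convexity give $\mathbb E\|r_b\|^2\le CK_0$. Hence $\mathbb E\|u_b\|^2\le CK_0$. Likewise $\dot r=-r+\bar e$ gives $\mathbb E\|p(s)\|^2\le CK_0$.

Let $\tilde r$ interpolate the $r_b$ linearly at the times $b\delta$. On the $b$th interval, $\|\tilde r(s)-r_{b-1}\|\le\delta\|u_b\|$, so by (7),
$$\mathbb E\frac d{ds}\|\tilde r-r\|^2=2\mathbb E\langle u_b-p(s),\,r(s)-\tilde r(s)\rangle\le\eta L+C\delta K_0.$$
Integration gives $\mathbb E\|r_B-r(T)\|^2\le C(\eta L+K_0/B)$.

In both cases $0\le c_B-c_\infty\le C/B$. For Boulevard this follows from $c_1=\lambda$ and $c_b-c_\infty=(1-\frac{1+\lambda}b)(c_{b-1}-c_\infty)$. For GBT, $c_B=1-(1-T/B)^B$. Since $F_B-c_\infty G(y)=r-r_B$ and $\|G(y)\|\le C\|y\|$, the theorem follows. ∎

### A.5 Proof of Theorem 4.1

Let $R$ divide $R'$, and cut the cube of side $R'$ into blocks $Q$ of side $R$. Here $|\partial\mathcal C|\le dL/R$, so Lemma 2.1 gives $V\le\sum_QV_Q\le V+gdL/R$. Thus
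$$0\le\psi-\sum_Q\psi_Q\le\frac{gdL}{2R}.\tag{8}$$
By Lemma 3.1(2), $G(y)$ is within squared distance $CgL/R$ of the block solution.

On each block, the input is a copy of (3) plus a constant, and constants pass through $G$. The block solution's error at a uniform site therefore has law $\nu^R_{\beta,g}$. Hence $d_W^2(\nu^{R'}_{\beta,g},\nu^R_{\beta,g})\le Cg/R$. Comparing any two sides through their product shows that the sequence is Cauchy, and the stated bound follows.

Reflecting the cube through its center and changing signs preserves the law of (3) and commutes with $G$. This proves symmetry.

For fixed $R$, continuity in $\beta$ follows from Lemma 3.1(1). Continuity in $g$ follows from Lemma 3.1(2), since raising $g$ by $\delta$ lowers $\psi$ by at most $\delta L/2$. Convergence in $R$ is locally uniform in $(\beta,g)$, so the limit is continuous. ∎

### A.6 Proof of Theorem 4.2 (Main Theorem)

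We show that the actual algorithm is an inexact run of a Gaussian block problem.

Fix $R$ and an offset $o\in\{0,\dots,R-1\}^d$. Cut axis $j$ after every bin whose index is congruent to $o_j$ modulo $R$. For $m\ge R$, the resulting grid has $|\partial\mathcal C|\le2dN/R$. This grid is used only in the proof. Limits below are taken for fixed $R$ and are uniform in $b$.

**Step 1: the signal.** For a block $Q$ with center $x_Q$, let $a_Q$ and $\nabla_Q$ be the Lebesgue averages of $f$ and $\nabla f$ over $Q$. Put
$$\mu_Q=\mu(x_Q),\qquad s_Q=s_n(x_Q),\qquad \beta_Q=\frac{\nabla_Q}{ms_Q},\qquad \ell(x)=a_Q+\nabla_Q\cdot(x-x_Q)\quad(x\in Q).$$
The block averages of $\nabla f$ converge to $\nabla f$ in $L^2$. The Poincaré inequality on each block and (R1) then give
$$k\int(f-\ell)^2\le\frac{CkR^2}{m^2}\int|\nabla f-\nabla_{Q(x)}|^2\to0,\qquad\int|\beta_{Q(x)}-\beta(x)|^2\to0.\tag{9}$$

**Step 2: the noise.** We use the following result of Rio (2009). If $U_i$ are independent and centered with total variance $s^2>0$, then
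$$d_W^2\Big(\operatorname{Law}\big(\textstyle\sum_iU_i\big),N(0,s^2)\Big)\le Cs^{-2}\sum_i\mathbb EU_i^4.$$

Let $n_v$ and $n_{b,v}$ count the sample and the subsample in bin $v$. With sums over the sample points in that bin, define
$$P_v=\sum\epsilon_i,\qquad P_{b,v}=\sum(1\{i\in w_b\}-\theta)\epsilon_i,\qquad\Sigma_v=\sum\epsilon_i^2.$$
Given the covariates, the $P_v$ are independent. Conditional quantile coupling produces independent standard normal $\xi_v$ with $\mathbb E(P_v-\sigma\sqrt{n_v}\,\xi_v)^2\le C$. Let $\mathcal F_0$ be generated by the data and $\xi$.

Given $\mathcal F_{b-1}$, the $P_{b,v}$ are independent, with variances $\theta^2\tau^2\Sigma_v$. The same coupling produces a standard normal vector $\zeta_b$, independent of $\mathcal F_{b-1}$, with
$$\mathbb E\big(P_{b,v}-\theta\tau\sqrt{\Sigma_v}\,\zeta_{b,v}\big)^2\le C\,\mathbb E\max_i\epsilon_i^2\le C\log n.$$
Where a variance vanishes we use a fresh normal variable. Obtain $\mathcal F_b$ by adjoining $w_b$, $\zeta_b$ and $t_b$.

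We also have $\mathbb E(\sqrt{\Sigma_v}-\sigma\sqrt{n_v})^2\le\operatorname{Var}(\epsilon^2)/\sigma^2$. The sum of the subsampled errors in bin $v$ is $\theta P_v+P_{b,v}$, and so
$$\mathbb E\big(\theta P_v+P_{b,v}-\theta\sigma\sqrt{n_v}(\xi_v+\tau\zeta_{b,v})\big)^2\le C\log n.\tag{10}$$

For $v\in Q$ put $\omega_{b,v}=n_{b,v}/(\theta k\mu_Q)$. Let $\Omega_b$ be the event that all $\omega_{b,v}$ and all $n_v/(k\mu_Q)$ lie within $\delta_n$ of $1$. By Chernoff's bound, continuity of $\mu$ and (R1), we can choose $\delta_n\to0$ with $P(\Omega_b^c)\le n^{-4}$.

Let $v_Q$ be the center of $Q$ in lattice coordinates, and put $y_v=\beta_Q\cdot(v-v_Q)+\xi_v$. On $\Omega_b$, write the subsample mean $\bar Y_{b,v}$ in bin $v$ as
$$\frac{\bar Y_{b,v}-a_Q}{s_Q}=y_v+\tau\zeta_{b,v}+\Delta_{b,v}.$$
The remainder has three parts.

- The noise part has mean square at most $C(\delta_n^2+k^{-1}\log n)$ on $\Omega_b$, by (10).
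- Given the bin memberships and $w_b$, the subsample mean of $f(X_i)$ differs from $\bar f_v$ with bias $o(1/m)$ and variance $O(1/(km^2))$. After division by $s_Q$, its mean square is $o(1)$.
- The difference between the bin averages of $f$ and $\ell$ contributes at most $CNk\int(f-\ell)^2$ in total.

By (9), therefore,
$$\mathbb E[\|\Delta_b\|^2;\Omega_b]=o(N).\tag{11}$$

**Step 3: the trees.** For $v\in Q$ and any tree $t$ considered at step $b$, define
$$F_{b,v}=\frac{\hat f_{b,v}-c_ba_Q}{s_Q},\qquad u(t)_v=\frac{t_v-(1-c_{b-1})a_Q}{s_Q}.$$
Put $u_b=u(t_b)$. By linearity, $F_b$ is built from the $u_b$ by (1). Let $z_b=y+\tau\zeta_b-F_{b-1}$.

On $\Omega_b$, up to a term free of $t$, the criterion $\mathcal R_b(t)/(\theta\sigma^2)$ equals
$$\mathcal A'(t)=\sum_v\omega_{b,v}\big(z_{b,v}+\Delta_{b,v}-u(t)_v\big)^2+g|t|.$$
Compare it with $\mathcal A(t)=\|z_b-u(t)\|^2+g|t|$. The triangle inequality gives
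$$\sqrt{\mathcal A'}\le\sqrt{1+\delta_n}\big(\sqrt{\mathcal A}+\|\Delta_b\|\big),\qquad\sqrt{\mathcal A}\le\sqrt{\mathcal A'/(1-\delta_n)}+\|\Delta_b\|.$$

Choose $t^*$ so that $u(t^*)$ solves the block problem at $z_b$. Then $\mathcal A(t^*)=\sum_QV_Q(z_b)\le gN$. The grid is itself a tree structure, so $t^*$ is an admissible tree and $\mathcal A'(t_b)\le\mathcal A'(t^*)+C\Gamma_b$. Apply the first triangle inequality to $t^*$ and the second to $t_b$. On $\Omega_b$ this gives
$$\mathcal A(t_b)-\mathcal A(t^*)\le C\big(\delta_nN+\sqrt N\|\Delta_b\|+\|\Delta_b\|^2+\Gamma_b\big).$$
By (11) and Definition 2.1, the right side has expectation $o(N)$ on $\Omega_b$.

Now regard $u_b$ as a tree of the block problem, by refining its structure along the grid. By Lemma 2.1 this adds at most $2gdN/R$ to its cost.

It remains to treat $\Omega_b^c$. Induction in (1) bounds $\|\hat f_b\|_\infty$ by $\frac\lambda{1-\lambda}\max_i|Y_i|$ for Boulevard, and by $(e^T-1)\max_i|Y_i|$ for GBT. The gap of $u_b$ is at most $\|z_b-u_b\|^2+gN$, so its $L^2$ norm is $O(Nk\log n)$. By Cauchy–Schwarz, $\Omega_b^c$ contributes $o(N)$.

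Thus $u_b$ has expected gap at most $(C/R+o(1))N$ in the block problem.

**Step 4: conclusion.** Since $\mathbb E\|y\|^2\le CR^2N$ and $B\to\infty$, Theorem 3.1 for the block problem gives
$$\limsup_n N^{-1}\mathbb E\|F_B/c_B-G(y)\|^2\le C/R.$$
Writing $\bar\ell_v$ for the bin average of $\ell$, we have
$$\frac{\hat f_v-\bar f_v}{s_Q}=\frac{F_{B,v}}{c_B}-\beta_Q\cdot(v-v_Q)-\frac{\bar f_v-\bar\ell_v}{s_Q}.$$

For $x$ in bin $v\in Q$, let $Z^o(x)$ be the error at $v$ of the lattice problem on $Q$ with noise $\xi$ and slope $\beta(x)$. Then $|Z^o(x)-\xi_v|\le M$. Use (9), the Lipschitz property of $G$, and the uniform convergence $s_{Q(x)}/s_n(x)\to1$. These give
$$\limsup_n\int\mathbb E|Z_n(x)-Z^o(x)|^2dx\le C/R.\tag{12}$$

Now choose the offset $o$ uniformly and independently. This does not affect $Z_n$. If $x$ is at least $R$ bins from the boundary, its bin has a uniform position in a complete block. Hence $Z^o(x)$ has law exactly $\nu^R_{\beta(x),g}$. The other points have measure $O(R/m)$, and all the lattice laws have second moment at most $(1+M)^2$. By (12) and Theorem 4.1, the upper limit in (4) is at most $C/R$. Letting $R\to\infty$ proves (4).

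For a fixed offset, $\int h(x,Z^o(x))\mu(x)\,dx$ is a sum of independent block contributions, and its variance is $O(R^d/N)$. Its mean, averaged over offsets, tends to $\iint h\,d\nu^R_{\beta(x),g}\,\mu(x)\,dx$. Using (12) and Theorem 4.1 and letting $R\to\infty$ proves (5).

If $\kappa=0$, then $|f-\bar f|/s_n\le C\sqrt k/m\to0$, which gives the last assertion. ∎

### A.7 Proof of Theorem 5.1

Part 1 follows from $\|G(y)-y\|_\infty\le M$ and weak convergence. No centered normal law with variance below $1$ satisfies this tail bound. So the final assertion follows from parts 2 and 3.

**Part 2.** Take $y=\xi$ on a cube of even side. Let $z=r+\tau\zeta$, and choose $q$ measurably as in Lemma 2.2. Put $e=z-S_qz$, so that $\bar e=\mathbb E[e\mid\xi]$. Define
$$a=\mathbb E\langle\xi,\bar e\rangle,\qquad a'=\mathbb E\|\bar e\|^2,\qquad D=\mathbb E\|e\|^2\ge a'.$$
By (6), $\mathbb E\|G(\xi)\|^2=L-2a+a'$. It suffices to prove
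$$a\ge a',\qquad D\le Ca,\qquad\liminf_{L\to\infty} D/L>0.$$

Since $S_q$ is an orthogonal projection, $\|e\|^2=\langle z,e\rangle$. If $\tau=0$, then (6) gives $D=(a+\lambda a')/(1+\lambda)$. Together with $D\ge a'$, this proves the first two claims.

Suppose $\tau>0$. Then $\bar e=r-\nabla\psi(r)$ is a smooth function of $r$. Its Jacobian is
$$H=I-\nabla^2\psi=\tau^{-1}\mathbb E[e\zeta^\top\mid\xi],$$
which is symmetric with eigenvalues at most $1$. The identity $\|e\|^2=\langle z,e\rangle$ and Bessel's inequality give, respectively,
$$D=\frac{a+\lambda a'}{1+\lambda}+\tau^2\,\mathbb E\operatorname{tr}H,\qquad D\ge a'+\tau^2\,\mathbb E\operatorname{tr}H^2.\tag{13}$$
With $\rho=\mathbb E\operatorname{tr}(H-H^2)$, it follows that
$$a-a'\ge-(1+\lambda)\tau^2\rho.\tag{14}$$

By (6), the Jacobian of $\bar e$ with respect to $\xi$ is $J=j(H)$, where $j(x)=x/(1+\lambda-\lambda x)$. For all $x\le1$,
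$$j(x)\ge\frac x{1+\lambda},\qquad j(x)-j(x)^2=\frac{(1+\lambda)x(1-x)}{(1+\lambda-\lambda x)^2}\ge\frac{x(1-x)}{1+\lambda}.$$
Both inequalities are checked separately on $[0,1]$ and on $(-\infty,0)$.

Gaussian integration by parts gives $a=\mathbb E\operatorname{tr}J$. Since $\bar e$ is odd in $\xi$, it has mean zero, and the Gaussian Poincaré inequality gives $a'\le\mathbb E\operatorname{tr}J^2$. Thus
$$a-a'\ge\rho/(1+\lambda).\tag{15}$$
Whatever the sign of $\rho$, one of (14) and (15) gives $a\ge a'$. Also $\mathbb E\operatorname{tr}H\le(1+\lambda)a$, so (13) gives $D\le(1+(1+\lambda)\tau^2)a$.

For the third claim, suppose $D=o(L)$ along a sequence of cubes. The vector
$$\chi=\xi/(1+\lambda)+\tau\zeta$$
has independent, identically distributed, nondegenerate normal entries. By (6), both $z$ and the optimal tree $S_qz$ are within expected squared distance $o(L)$ of $\chi$.

Fix $\delta>0$. If adjacent sites $u,v$ share a leaf, then either $|\chi_u-\chi_v|\le2\delta$, or the tree differs from $\chi$ by more than $\delta$ at one of them. The expected number of such pairs is at most $C\delta L+o(L)$. As $\delta$ is arbitrary, $\mathbb E|q|=L-o(L)$. Hence $\mathbb EV(z)\ge gL-o(L)$.

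On the other hand, tile the cube by parallel pairs of adjacent sites, and split each pair only when that lowers the cost. This gives
$$\mathbb EV(\chi)\le\frac L2\Big(g+\mathbb E\min\{g,(\chi_u-\chi_v)^2/2\}\Big)\le(g-c)L$$
for some $c>0$. The function $\sqrt V$ is $1$-Lipschitz and bounded by $\sqrt{gL}$, so $\mathbb EV(z)=\mathbb EV(\chi)+o(L)$. This is a contradiction.

**Part 3.** We have $\|y-r\|^2\le C(\psi(y)-\psi(r))$. For Boulevard this is the subgradient inequality, and for GBT it follows from the energy identity. Since $\psi\ge-g/2$,
$$\mathbb E\|G(\xi)\|^2\le C\big(\mathbb E\psi(\xi)+g/2\big).$$

Take a cube whose side is a multiple of $R$. For each block $Q$ of side $R$,
$$2\phi_Q(z)\le\sum_A(|A|\bar z_A^2-g)_+,$$
where the sum runs over the at most $R^{2d}$ boxes $A\subseteq Q$. For $z=\xi+\tau\zeta$, each term has mean $\mathbb E(Z^2/\theta-g)_+\le2\theta^{-1}e^{-\theta g/2}$. By (8),
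$$2\,\mathbb E\psi(\xi)/L\le gd/R+2\theta^{-1}R^de^{-\theta g/2}.$$
Choose $R=\lceil e^{\theta g/(2d+2)}\rceil$ and let $L\to\infty$. ∎

### A.8 Proof of Theorem 5.2

Let $\bar Y_v$ be the bin means, and write $t_b=\bar Y-\hat f_{b-1}-e_b$. The isolation argument of Lemma 2.2 gives $|e_{b,v}|\le\sqrt{2\gamma/n_v}$.

The vector $E_b=c_b\bar Y-\hat f_b$ satisfies $E_1=\lambda e_1$ and $E_b=(1-\frac{1+\lambda}b)E_{b-1}+\frac\lambda be_b$. It therefore obeys the same bound. Consequently
$$|t_{b,v}-(1-c_{b-1})\bar Y_v|\le2\sqrt{2\gamma/n_v},\qquad 1-c_{b-1}\ge1-\lambda.$$

Consider any fixed number of bins around $x$. Their counts are $k\mu(x)(1+o_P(1))$. With probability tending to one, every tree therefore separates any two adjacent such bins whose means differ by more than $5\sqrt{2g}\,s_n(x)/(1-\lambda)$.

Let $I$ be a run of $\ell$ bins containing $x$. Let $\mathcal E_I$ be the event that such a difference occurs at both ends of $I$ and that
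$$\sum_{v\in I}n_v(\bar Y_v-\bar Y_I)^2<\gamma.$$
On $\mathcal E_I$, apart from an event of vanishing probability, $I$ is a leaf of every tree. This follows by induction. Both ends of $I$ are cut. If $\hat f_{b-1}$ is constant on $I$, subdividing $I$ gains less than $\gamma$ and costs at least $\gamma$. In one dimension every partition into intervals is a tree structure, so an optimal tree does not subdivide $I$.

With $n_I=\sum_{v\in I}n_v$, we then have
$$\hat f(x)=\bar Y_I,\qquad\|r_n\|=\frac{\lambda}{(1+\lambda)\sqrt{n_I}},\qquad T_n(x)=\frac{\sqrt{n_I}(\bar Y_I-f(x))}{\sigma}.$$
The leaf containing $x$ is unique, so the events $\mathcal E_I$ are asymptotically disjoint.

The variables $(\bar Y_v-f(x))/s_n(x)$ converge jointly to independent standard normals. In the limit, the standardized mean over $I$ is independent of the neighboring bins and of the within-run sum of squares, which is $\sigma^2\chi^2_{\ell-1}$. As that mean grows in absolute value, the two endpoint conditions hold with conditional probability tending to one. Hence, with $\chi_0^2=0$,
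$$\lim_{t\to\infty}\lim_{n\to\infty}\frac{P(\mathcal E_I,\ |T_n(x)|>t)}{P(|Z|>t)}=P(\chi^2_{\ell-1}<g).$$
There are $\ell$ runs of length $\ell$ containing $x$. Summing over $\ell\le\ell_0$ and letting $\ell_0\to\infty$ proves the inequality.

Each $\mathcal E_I$ has positive limiting probability. On it, $k\|r_n\|^2$ approaches $c_\infty^2/(\ell\mu(x))$, which depends on $\ell$. ∎

### A.9 Proof of Theorem 5.3

**No atoms.** Work on a cube with input (3). Let $y-r=\lambda p$, take $z$ and $q$ from Lemma 2.2, and put $K=\mathbb E[S_q\mid\xi]$, so that $0\preceq K\preceq I$. Keeping $q$ fixed in the maximum that defines $\phi$ gives
$$\psi(r+u)\ge\psi(r)+\langle p,u\rangle+\tfrac12u^\top Ku.$$

Increase $y_v$ by $\delta>0$, and call the new solution $(r',p')$. Put $u=r'-r$ and $u'=\lambda(p'-p)$, so that $u+u'=\delta\mathbf 1_v$. The last display and the subgradient inequality at $r'$ give $\langle u',u\rangle\ge\frac\lambda2u^\top Ku$. Hence
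$$\delta u'_v=\|u'\|^2+\langle u',u\rangle\ge\frac\lambda2\big(u'^\top Ku'+u^\top Ku\big)\ge\frac\lambda4\delta^2K_{vv}.$$
So $G_v$ is Lipschitz and nondecreasing in $y_v$, with derivative $\partial_vG_v\ge K_{vv}/4$ almost everywhere.

The entry $K_{vv}$ is the conditional mean of the reciprocal size of the leaf containing $v$. We bound this size using the vector $\chi$ of Section A.7. By Lemma 2.2 and (6), the entries of $\chi$ at adjacent sites of one leaf differ by at most $4M+|\beta|$. For a given pair of sites, this inequality has probability $\pi<1$.

If the leaf of $v$ has a side of length at least $4j$, it contains $j$ disjoint adjacent pairs running from $v$ in one of $2d$ directions. This has probability at most $2d\pi^j$. By Markov's inequality, $K_{vv}\ge(4j)^{-d}/2$ except with probability $4d\pi^j$.

For an interval $I$, a change of variables in $y_v$ gives $\mathbb E[1\{G_v\in I\}\,\partial_vG_v]\le|I|$. Therefore
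$$P(G_v\in I)\le4d\pi^j+8(4j)^d|I|\qquad\text{for every }j.$$
The bound is uniform in the cube and the site, so it passes to $\nu_{\beta,g}$ for open intervals. Letting $|I|\to0$ and then $j\to\infty$ shows that there are no atoms.

**Coverage.** Fix a small $\delta>0$. Let $a_\pm(x)$ be the $1-\alpha\pm\delta$ quantiles of $|z|$ under $\nu_{\beta(x),g}$. We have $n(X)/(k\mu(X))\to1$ in probability. Continuity in Theorem 4.1 and the absence of atoms then give
$$P\Big(a_-(X)\le\frac{\hat a(X)\hat\sigma}{s_n(X)\sqrt{n(X)}}\le a_+(X)\Big)\to1.$$
Outside an event of vanishing probability, the coverage event thus lies between $\{|Z_n|\le a_-\}$ and $\{|Z_n|\le a_+\}$.

By (4) and the absence of atoms, $P(|Z_n(x)|\le a_\pm(x))\to1-\alpha\pm\delta$ in $L^1(dx)$. By (5), with Lipschitz approximations to the indicators, $\mu\{x:|Z_n(x)|\le a_\pm(x)\}$ has the same limits in probability. Letting $\delta\to0$ proves both statements. When $\kappa=0$, the same argument applies with $f$ in place of $\bar f$. ∎
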